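# On the Bernstein–von Mises Theorem under Mesh Refinement: a Renormalisation Bias in an Inverse Medium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite difference inverse medium problem in the plane, with independent priors on $d$ nodal values and noise level $n^{-1/2}$, on meshes too fine for the nodal values to be estimated. For $\log^2 d\ll n\ll d^2/\log^2 d$ we obtain an expansion of smooth averages of the medium under the posterior. It contains a Gaussian term with the efficient variance, a regularisation bias, and a second bias of order $d^{-1}\log(d^2/n)$. The latter is the renormalisation constant of the two dimensional Anderson Hamiltonian, cut off at the resolution of the data, and we compute it together with its finite part. As a consequence, for every non-constant medium under consideration there are averages whose credible intervals have vanishing coverage on all these meshes.

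## 1. Introduction

### 1.1. Background and Aim

Lu [14] proved a Bernstein–von Mises (BvM) theorem for nonlinear inverse problems of growing dimension. His application is the recovery of $q$ in
$$-\Delta u+qu=f\ \text{ in }\Omega=(0,1)^2,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}$$
The equation is discretised by the five point scheme on $d$ nodes, the nodal values of $q$ receive independent priors, and $u$ is observed at each node with noise $n^{-1/2}$. The data are assumed to be generated by the scheme itself, and the theorem needs $n$ to be larger than $d^6$.

Data that come from (1.1) call for very different meshes. The scheme has an error of order $1/d$, while a smooth average of $q$ has standard error of order $(nd)^{-1/2}$. The first is negligible against the second only if $d\gg n$. A single nodal value then has standard error $d/\sqrt n\gg1$, and the normal approximation of [14] puts almost no mass on the support of the prior. We therefore ask:

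*What happens to this posterior when the mesh is refined beyond the resolution of the data, and does some mesh give valid credible intervals for the continuum medium?*

The unresolved fluctuations of $q$ turn out not to average away. Through the product $qu$ they lower the effective potential, and the posterior compensates by raising $q$. This bias exceeds the error of the scheme by a logarithm. It becomes negligible only on meshes so fine that the prior has already pulled the posterior away from the truth.

### 1.2. Relevant Literature and Contribution

Katsevich [9] improved the growth conditions in high dimensional BvM theorems to $n\gg d^2$, up to model dependent factors. Katsevich and Spokoiny [10] replace $d$ by an effective dimension in the Laplace approximation, and apply this with Gaussian smoothing priors. For (1.1), BvM theorems under smoothness priors were proved by Nickl [16] and by Monard, Nickl and Paternain [15]. The dependence of posteriors on the discretisation was brought out by Lassas and Siltanen [12]. A joint limit of fine mesh and small noise was recently treated in [8], for a linear operator on the circle and Gaussian finite difference priors.

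For non-Gaussian product priors in linear models, the first order limit is given by maximum entropy on the mean [6]. The closest fluctuation result is due to Lee, Deb and Mukherjee [13]. They prove central limit theorems around the mean field solution in linear regression, under a high temperature condition that keeps the norm of the information matrix bounded. In our problem this norm is of order $n$, the forward map is nonlinear, and the mean field centring is incorrect as soon as $n\gtrsim d/\log^2d$.

Theorem 2.3 identifies the correct centring, and Corollary 2.4 gives asymptotic normality in a range where $d^2/n\to\infty$. Theorem 4.1 answers the question about coverage. Regularisation bias is familiar from linear problems [11], as is second order bias from quadratic functionals [3, 17]. The logarithmic renormalisation of planar Schrödinger operators with white noise potential is also well known [1, 5]. We are not aware of earlier work in which it appears as a posterior bias.

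Two ideas in the proof are borrowed. Coarse graining combined with a local limit theorem comes from statistical mechanics; see e.g. [7]. Stein's method along a vector field was developed for semiparametric BvM theorems by Rosa [17].

### 1.3. Structure

Section 2 describes the model and states the main results, which are proved in Section 3. Section 4 applies them to the choice of the mesh.

### 1.4. Notations

We write $|x|$, $|x|_\infty$ and $\langle x,y\rangle$ for the Euclidean norm, maximum norm and inner product on $\mathbb R^d$. The operator and Hilbert–Schmidt norms are $\|M\|$ and $\|M\|_{HS}$. Functions are identified with their nodal values, operations on vectors are entrywise, and a vector also denotes the corresponding diagonal matrix. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or $d$.

The posterior is $\Pi_n$, with expectation $E_n$. We write $R=o_\Pi(\varepsilon_n)$ if $\Pi_n(|R|>\delta\varepsilon_n)\to0$ in probability for every $\delta>0$.

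## 2. Set-up

Let $h=1/N$ and $d=(N-1)^2$. Let $A$ be the matrix of the five point operator $-\Delta_h$ on the interior nodes, with zero boundary values. For $q\in\mathcal F=[q_{\min},q_{\max}]^d$, where $0\le q_{\min}<q_{\max}$, set
$$L_q=A+q,\qquad G(q)=L_q^{-1}F .$$
Here $F_i$ is $f_i$ plus $h^{-2}$ times the sum of $g$ over the boundary neighbours of node $i$. The functions $f$ and $g$ are continuous and strictly positive on $\overline\Omega$ and $\partial\Omega$. The posterior is
$$\Pi_n(dq)\propto e^{-\frac n2|Y-G(q)|^2}\prod_i p(q_i)\,dq_i .$$

**Assumptions 2.1.**

(A1) $p$ is a probability density on $[q_{\min},q_{\max}]$, and $\log p$ is Lipschitz there.

(A2) The true medium $q_0$ and the corresponding solution $u_0$ of (1.1) lie in $C^\infty(\overline\Omega)$. Moreover $q_{\min}<q_0<q_{\max}$, and $q_0$ equals the mean of $p$ near $\partial\Omega$.

(A3) $Y=u^\dagger+n^{-1/2}\eta$ with $\eta\sim\mathcal N(0,I)$. Either $u^\dagger=G(q_0)$ (*discrete data*) or $u^\dagger=u_0$ (*continuum data*).

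**Remark 2.2.** Condition (A1) is the prior assumption of [14] with identical marginals. For large $d$ the nodal values of $u_0$ equal $G(\bar q)$, where
$$\bar q=\frac{f+\Delta_hu_0}{u_0}=q_0+\frac{h^2}{12}\,\frac{(\partial_1^4+\partial_2^4)u_0}{u_0}+O(h^4). \tag{2.1}$$
Thus $u^\dagger=G(q^\dagger)$, with $q^\dagger=q_0$ for discrete data and $q^\dagger=\bar q$ for continuum data.

Let $\Lambda(t)=\log\int e^{tx}p(x)\,dx$ and $p_t(x)=e^{tx-\Lambda(t)}p(x)$. Define $\theta_0\in C_c^\infty(\Omega)$ and $v_0>0$ by
$$\Lambda'(\theta_0)=q_0,\qquad v_0=\Lambda''(\theta_0).$$
So $v_0(x)$ is the variance of the prior after it has been tilted to have mean $q_0(x)$.

Fix a nonzero $\phi\in C_c^\infty(\Omega)$, and put $\psi=-L_{\bar q}(\phi/u_0)$ and $\chi=\phi/u_0^2$. Subtracting the equations for two media gives
$$L_q\big(G(q')-G(q)\big)=-(q'-q)\,G(q'). \tag{2.2}$$
In particular $(q-\bar q)u_0=-L_qy$ for $y=G(q)-u_0$. Using this twice, we get the exact identity
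$$\langle\phi,q-\bar q\rangle=\langle\psi,y\rangle+Q(q),\qquad Q(q)=\langle\chi y,L_qy\rangle . \tag{2.3}$$

Since $\psi=\nabla G(\bar q)^{-T}\phi$, a classical BvM theorem would give $\langle\phi,q\rangle$ the variance $|\psi|^2/n$ and the centre
$$\hat\ell_n=\langle\phi,q^\dagger\rangle+n^{-1/2}\langle\psi,\eta\rangle .$$
Informally, the data constrain only the modes of $A$ with eigenvalue below $\sqrt n$. Every other mode keeps its prior fluctuations and contributes to $Q$ in proportion to the inverse of its eigenvalue. The sum of these contributions diverges logarithmically.

To state this precisely, let $\mathcal L=-\Delta+q_0$ and
$$\sigma^2=\int_\Omega\big(\mathcal L(\phi/u_0)\big)^2,\qquad b=-\int_\Omega\mathcal L(\theta_0/u_0)\,\mathcal L(\phi/u_0),$$
$$\mathcal R_n=\frac1{8\pi}\int_\Omega\phi\,v_0\,\log\frac{2^{10}\,e\,d^2}{n\,u_0^2\,v_0}.$$
We let $n,d\to\infty$ in such a way that
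$$\frac{\log d}{\sqrt n}\to0,\qquad \frac{\sqrt n\,\log d}{d}\to0 . \tag{2.4}$$

**Theorem 2.3.** *Suppose that Assumptions 2.1 and (2.4) hold. Then there are deterministic numbers $b_n\to b$ such that*
$$\langle\phi,q\rangle=\hat\ell_n+\sqrt{\frac dn}\,Z+\frac dn\,b_n+\mathcal R_n+o_\Pi\Big(1+\sqrt{\frac dn}\Big),$$
*where the posterior law of $Z=Z(q,Y)$ converges to $\mathcal N(0,\sigma^2)$ in total variation, in probability. If $q_0$ is constant, then $db_n/n=O(1)$.*

**Corollary 2.4.** *Suppose in addition that $n=O(d)$, or that $\log p$ is $C^2$ with $(\log p)''\le-c<0$. Then there are $\mathcal R_n'(Y)=\mathcal R_n+o_p(1)$ such that the posterior law of*
$$\sqrt{\frac nd}\Big(\langle\phi,q\rangle-\hat\ell_n-\frac dn\,b_n-\mathcal R_n'\Big)$$
*converges weakly to $\mathcal N(0,\sigma^2)$, in probability. If $n=O(d)$, one can take $\mathcal R'_n=\mathcal R_n$.*

**Remark 2.5.** Both biases depend on $p$ through $\Lambda$ rather than through the derivatives of $\log p$ at the truth. They are therefore present even for the uniform prior.

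**Remark 2.6.** When $n\gg d$ and $p$ is not strongly log-concave, Theorem 2.3 locates $\langle\phi,q\rangle$ up to $o(1)$ but does not determine the shape of its posterior. The location suffices for Section 4.

## 3. Proof of the Main Result

Write $r=\sqrt n$, so that (2.4) reads $\log d\ll r\ll d/\log d$. This is assumed throughout the section, except in Lemma 3.6. We use four standard inequalities.

* **Hanson–Wright** [18]. If $\omega$ has independent centred coordinates that are uniformly bounded or standard normal, then
$$\mathbb P\big(|\langle\omega,M\omega\rangle-\mathbb E\langle\omega,M\omega\rangle|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_{HS}^2,\ t/\|M\|\}\big).$$
* **Šidák** [19]. A centred normal vector $x$ satisfies $\mathbb P(|x|_\infty\le R)\ge\prod_i\mathbb P(|x_i|\le R)$.
* **Stein** [4]. The total variation distance between the law of $Z$ and $\mathcal N(0,\sigma^2)$ is at most $C_\sigma\sup|\mathbb E[\sigma^2\varphi'(Z)-Z\varphi(Z)]|$. The supremum is over $\varphi\in C^1$ with $|\varphi|,|\varphi'|\le1$.
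* **Brascamp–Lieb** [2]. If a density $e^{-U}$ on a convex set has $\nabla^2U\ge S>0$, then $\operatorname{Var}\Phi\le\mathbb E\langle\nabla\Phi,S^{-1}\nabla\Phi\rangle$.

### 3.1. Lemmas

The matrix $A$ has orthonormal eigenvectors $2h\sin(j\pi x_1)\sin(k\pi x_2)$, with eigenvalues $4h^{-2}\big(\sin^2\frac{j\pi h}2+\sin^2\frac{k\pi h}2\big)$. Its $j$-th smallest eigenvalue is comparable to $j$. Put $\|x\|_t=|A^{t/2}x|$, and let $\operatorname{Lip}(x)$ be the largest difference quotient of $x$ between neighbouring interior nodes.

**Lemma 3.1.** *The following hold uniformly in $q\in\mathcal F$.*

(i) *$G(q)_i\asymp1$, and $\|L_qx\|_t\asymp\|x\|_{t+2}$ for $t=0,-1,-2$.*

(ii) *$|x|_\infty^2\lesssim d^{-1}|x|\,\|x\|_2$ and $\operatorname{Lip}(x)\lesssim\sqrt{\log d/d}\,\|x\|_2$.*

(iii) *$\|ax\|_1\lesssim|a|_\infty\|x\|_1+\operatorname{Lip}(a)|x|$, and*
$$\|xz\|_{-2}\lesssim d^{-1/2}\|x\|_{-1}\big(\|z\|_1+\sqrt{\log d}\,|z|\big).$$

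(iv) *For fixed $a\in C^\infty(\overline\Omega)$, the matrices $[A,a]A^{-1/2}$ and $A^{-1/2}[A,a]$ have bounded norm.*

*Proof.* The bounds on $G$ follow from the discrete maximum principle. The rest of (i) follows from $A\le L_q\le CA$ and the boundedness of $L_qA^{-1}=I+qA^{-1}$ and $AL_q^{-1}=I-qL_q^{-1}$.

For (ii), expand $x$ in eigenvectors. The $j$-th one has maximum norm $O(d^{-1/2})$ and Lipschitz constant $O(\sqrt{j/d})$. Apply the Cauchy–Schwarz inequality, splitting the sum at $j\asymp\|x\|_2/|x|$ for the first bound.

Extend $x$ by zero to the boundary. Then $\|x\|_1^2$ is the sum of its squared difference quotients, so the product rule gives the first bound in (iii). The second follows from the first by (ii) and duality. Finally,
$$([A,a]x)_i=-(\Delta_ha)_ix_i-h^{-2}\sum_{j\sim i}(a_j-a_i)(x_j-x_i),$$
and $[A,a]$ is antisymmetric. This proves (iv). ∎

We next choose a product measure around which to expand the posterior. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. It is uniformly convex and blows up at $q_{\min}$ and $q_{\max}$. Let $m$ be a minimiser over $\mathcal F$ of
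$$\frac n2|G(m)-u_0|^2+\sum_i\Lambda^*(m_i).$$
Define the deterministic objects
$$u_m=G(m),\quad w=u_m-u_0,\quad\theta=(\Lambda^*)'(m),\quad v=\Lambda''(\theta),\quad s=u_m^2v,\quad s_0=u_0^2v_0,\quad L=L_m .$$

**Lemma 3.2.** *We have $|w|\lesssim\sqrt d/n$ and*
$$\|w\|_2+|m-\bar q|+|\theta-\theta_0|+|s-s_0|\lesssim\sqrt{d/n}.$$
*The quantities $|w|_\infty$, $\operatorname{Lip}(w)$, $|\theta-\theta_0|_\infty$ and $|s-s_0|_\infty$ tend to zero. Moreover $b_n:=\frac nd\langle\phi,m-\bar q\rangle\to b$, and $db_n/n=O(1)$ if $q_0$ is constant.*

*Proof.* Compare $m$ with $\bar q$, noting that $(\Lambda^*)'(\bar q)=\theta_0+O(h^2)$. This gives
$$\tfrac n2|w|^2+c|m-\bar q|^2\le-\langle\theta_0,m-\bar q\rangle+Cd^{-1/2}|m-\bar q| . \tag{3.1}$$
By (2.2), $m-\bar q=-Lw/u_0$. Since $|L(\theta_0/u_0)|\lesssim\sqrt d$ and $\|L\|\lesssim d$, the right side of (3.1) is $O(\sqrt d\,|w|)$. The bounds on $w$ and $m-\bar q$ follow from this and Lemma 3.1. If $\theta_0=0$, then (3.1) gives $|m-\bar q|\lesssim d^{-1/2}$, which proves the last assertion.

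As $\nabla G(m)=-L^{-1}u_m$, the first order condition at $m$ is
$$L(\theta/u_m)=nw . \tag{3.2}$$
Hence $\|\theta/u_m\|_2\lesssim\sqrt d$, and $|\theta|_\infty\lesssim1$ by Lemma 3.1(ii). So the $m_i$ stay in a compact subset of $(q_{\min},q_{\max})$, and the Euclidean bounds on $\theta-\theta_0$ and $s-s_0$ follow. Applying Lemma 3.1(ii) to $\theta/u_m-\theta_0/u_0$ gives their uniform convergence.

Finally, $\psi=\psi_0+O(h^2)$ with $\psi_0=-\mathcal L(\phi/u_0)$, and $|Q(m)|\lesssim|w|\|w\|_2=o(d/n)$. By (2.3) and (3.2),
$$b_n=d^{-1}\langle L\psi_0,\theta/u_m\rangle+o(1)\to b. \qquad ∎$$

Let $\nu=\bigotimes_ip_{\theta_i}$, which has mean $m$ and variances $v$. Define
$$\xi=q-m,\quad\omega=\xi/\sqrt v,\quad\zeta=u_m\xi,\quad\rho=\theta\xi/u_m,\quad z=G(q)-u_m,\quad X=rz,$$
$$T=-rL^{-1}s^{1/2},\qquad\Gamma=I-(I+TT^T)^{-1}.$$
The $j$-th singular value of $T$ is comparable to $r/j$, so $\operatorname{tr}\Gamma\asymp r$. By (2.2), $L_qz=-\zeta$ and $Lz=-\zeta-\xi z$. With Lemmas 3.1 and 3.2 this yields
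$$X=T\omega-L^{-1}(\xi X),\qquad|X|\asymp|T\omega|\asymp r\|\zeta\|_{-2},\qquad\|z\|_1\asymp\|\zeta\|_{-1}\asymp\|\xi\|_{-1}. \tag{3.3}$$

Put $\eta'=r(Y-u_0)$, so that $|\eta'-\eta|\lesssim r/\sqrt d=o(\sqrt r)$. From (3.2) we get $n\langle w,z\rangle=-\langle\theta,\xi\rangle-\langle\rho,z\rangle$. Therefore
$$d\Pi_n\propto e^Hd\nu,\qquad H=\langle\eta',X\rangle-\tfrac12|X|^2+\langle\rho,z\rangle . \tag{3.4}$$

The next lemma shows that, on the exponential scale $r$, the vector $\omega$ may be treated as normal.

**Lemma 3.3.** *Let the $\omega_i$ be independent standardised samples from densities $p_{t_i}$ with $|t_i|\le C$. Let $T$ and $\Gamma$ be defined as above from any $s\asymp1$. Then $\mathbb Ee^{-|T\omega|^2/2}\ge e^{-Cr}$ for large $n$. Moreover, for each $\delta\in(0,1)$ there is $c>0$ such that, for large $n$ and uniformly in $t$, $s$ and $\|M\|\le1$,*
$$\mathbb E\Big[e^{-|T\omega|^2/2};\ |\langle T\omega,MT\omega\rangle-\operatorname{tr}M\Gamma|>\delta r\Big]\le e^{-cr}\,\mathbb Ee^{-|T\omega|^2/2}.$$

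*Proof. Step 1: coarse graining.* Fix a large $K$. Partition the nodes into $k\asymp Kr$ rectangles with sides comparable to $(Kr)^{-1/2}$. The number of nodes in each rectangle tends to infinity. Let $P$ be the orthogonal projection onto the vectors $s^{1/2}x$ with $x$ affine on each rectangle.

The second differences of any $x$ have Euclidean norm $O(\|x\|_2)$, as one sees in the sine basis. Two applications of the discrete Poincaré inequality on each rectangle show that $x$ is within $C(Kr)^{-1}\|x\|_2$ of a piecewise affine vector. Hence
$$\|T(I-P)\|\lesssim K^{-1},\qquad\|T(I-P)\|_{HS}^2\lesssim\sum_j\min(K^{-1},r/j)^2\lesssim r/K .$$
By the Hanson–Wright inequality,
$$\mathbb P\big(|T(I-P)\omega|^2>r/\sqrt K\big)\le2e^{-cK^{3/2}r}. \tag{3.5}$$

*Step 2: a local limit theorem.* In an orthonormal basis adapted to the rectangles, $P\omega$ consists of $k$ independent vectors in $\mathbb R^3$. Each has the form $\sum_i\omega_ia_i$, with $\sum_i a_ia_i^T=I_3$ and $\alpha=\max_i|a_i|\to0$.

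The $\omega_i$ are uniformly bounded, have unit variance, and have densities of uniformly bounded variation. Their characteristic functions are therefore bounded in modulus by $(1+ct^2)^{-1/2}$. By concavity of the logarithm, that of $\sum_i\omega_ia_i$ is bounded by
$$(1+c\alpha^2|t|^2)^{-1/(2\alpha^2)}\le(1+c|t|^2/10)^{-5}\qquad(\alpha^2\le1/10).$$
Let $\gamma_\kappa$ be the density of $\mathcal N(0,\kappa I_3)$. By Fourier inversion and the central limit theorem, the density $\varrho$ of $\sum_i\omega_ia_i$ is uniformly Lipschitz and converges uniformly to $\gamma_1$.

The Lipschitz bound shows that $\varrho(x)^4$ is at most a constant times the mass of the unit ball around $x$. Hoeffding's inequality then gives $\varrho(x)\le Ce^{-c|x|^2}$. Hence there are a constant $\kappa\ge1$ and sequences $\varepsilon\to0$, $R\to\infty$ such that, on every rectangle,
$$(1-\varepsilon)\,\gamma_1\mathbf 1_{[-R,R]^3}\le\varrho\le\gamma_1+\varepsilon\gamma_\kappa . \tag{3.6}$$

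*Step 3: the claim for $TP\omega$.* Let $D=\det(I+TPT^T)^{-1/2}$. Since $\sum_j\log(1+Cr^2/j^2)\lesssim r$, we have $D\ge e^{-Cr}$ with $C$ independent of $K$. The standard normal law on the range of $P$, weighted by $e^{-|Tx|^2/2}$, is $D$ times a centred normal law with covariance at most $I$. The lower bound in (3.6) and Šidák's inequality give
$$\mathbb Ee^{-|TP\omega|^2/2}\ge De^{-o(r)} .$$

Expand the product of the upper bounds in (3.6) according to the set $S$ of rectangles on which $\gamma_\kappa$ is chosen. After weighting, the term indexed by $S$ has mass at most $\varepsilon^{|S|}D$. Under its normalisation, $Tx\sim\mathcal N(0,\Gamma_S)$, where
$$\Gamma_S=I-\big(I+T(P+(\kappa-1)P_S)T^T\big)^{-1}$$
and $P_S$ is a projection of rank $3|S|$. Thus $0\le\Gamma_S\le I$, and $\Gamma_S-\Gamma$ has trace norm at most $3|S|+Cr/K$.

The terms with $|S|>r/K$ have total mass at most $2^k\varepsilon^{r/K}D\le e^{-r}D$ for large $n$. For the other terms, $\operatorname{tr}\Gamma_S\lesssim r$, and $|\operatorname{tr}M(\Gamma_S-\Gamma)|\le\delta r/4$ if $K$ is large. The Hanson–Wright inequality bounds the probability that $|\langle Tx,MTx\rangle-\operatorname{tr}M\Gamma|>\delta r/2$ by $2e^{-c\delta^2r}$. Since $(1+\varepsilon)^k=e^{o(r)}$, the lemma holds for $TP\omega$ and $\delta/2$, with an exponent independent of $K$.

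*Step 4: removal of $P$.* Take a large constant $C_0$ independent of $K$. If $K$ is large, the event in (3.5) and the event $|TP\omega|^2>C_0r$ together have mass at most $e^{-r}D$, under either of the weights $e^{-|T\omega|^2/2}$ and $e^{-|TP\omega|^2/2}$. Outside these events, replacing $TP\omega$ by $T\omega$ changes both quadratic forms by $O(K^{-1/4}r)$. A sufficiently large $K$ completes the proof. ∎

We now transfer this to the nonlinear posterior.

**Lemma 3.4.** *Each of the following holds with probability tending to one.*

(i) *$\Pi_n(E)\le e^{Cr}\nu(E)^{1/2}$ for all measurable $E$.*

(ii) *There is a set $B$ with $\Pi_n(B^c)\le e^{-r}$ on which $|X|^2\lesssim r$, $\|\xi\|_{-1}^2\lesssim\log d$ and $|X-T\omega|=o(\sqrt r)$.*

(iii) *Given $\delta>0$ and deterministic matrices $M$ of bounded norm, for some $c>0$,*
$$\Pi_n\big(|\langle T\omega,MT\omega\rangle-\operatorname{tr}M(\Gamma+\Gamma^2)|>\delta r\big)\le e^{-cr}.$$

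*Proof. Step 1: the linearised posterior.* Let $\mu=(I+T^TT)^{-1}T^T\eta$, so that $T\mu=\Gamma\eta$, and put
$$H_1=\langle\eta,T\omega\rangle-\tfrac12|T\omega|^2=\langle\mu,\omega\rangle-\tfrac12|T(\omega-\mu)|^2+\tfrac12|T\mu|^2 .$$
The covariance of $\mu$ is bounded above by
$$s^{1/2}(s+L^2/n)^{-1}s^{1/2}\le Cs^{1/2}(I+A^2/n)^{-1}s^{1/2},$$
whose diagonal entries are $O(r/d)$. Hence, with probability tending to one,
$$|\mu|_\infty^2\lesssim\frac{r\log d}d\to0,\qquad|\mu|^2+|T\mu|^2=\langle\eta,\Gamma\eta\rangle\lesssim r,\qquad\|\eta\|_{-1}^2\lesssim\log d, \tag{3.7}$$
and $\langle\Gamma\eta,M\Gamma\eta\rangle=\operatorname{tr}M\Gamma^2+O(r^{3/4})$. Fix such an $\eta$.

Choose $t\in\mathbb R^d$ so that $\omega$ has mean $\mu$ under $d\tilde\nu\propto e^{\langle t,\omega\rangle}d\nu$. Then $t_i=\mu_i+O(\mu_i^2)$, so $|t-\mu|^2=o(r)$. The variances of the $\omega_i$ under $\tilde\nu$ are $1+o(1)$ uniformly. We have
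$$e^{H_1}d\nu=c_\mu\exp\Big(\langle\mu-t,\omega-\mu\rangle-\tfrac12|T(\omega-\mu)|^2\Big)d\tilde\nu,\qquad c_\mu\ge e^{-o(r)} .$$
For any fixed $\varepsilon>0$, consider the set where the linear term exceeds $\varepsilon r$ in modulus. By Hoeffding's inequality, its contribution, with or without that term, is eventually smaller than $e^{-C'r}$ for every $C'$. The linear term can therefore be discarded.

Apply Lemma 3.3 under $\tilde\nu$. Standardising multiplies $s$ by $1+o(1)$, which changes $\Gamma$ by $o(r)$ in trace norm. We obtain $\int e^{H_1}d\nu\ge e^{-Cr}$. Writing $T\omega=\Gamma\eta+T(\omega-\mu)$, we also obtain (iii) for the probability measure proportional to $e^{H_1}\nu$. The cross term is controlled by applying Lemma 3.3 to the rank one projection onto $(M+M^T)\Gamma\eta$.

*Step 2: comparison of $H$ and $H_1$.* Let
$$W=\langle\zeta,(A+r)^{-1}\zeta\rangle+\langle\rho,(A+r)^{-1}\rho\rangle .$$
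This quadratic form in $\omega$ has trace $O(\log(d/r))$. Its norm and squared Hilbert–Schmidt norm are $O(1/r)$. Thus $\nu(W>C\log(d/r)+x)\le2e^{-crx}$ for $x\ge1$.

From $\lambda^{-1}\le(\lambda+r)^{-1}+r\lambda^{-2}$ and (3.3),
$$\|z\|_1^2\lesssim W+|X|^2/r,\qquad|\langle\rho,z\rangle|\le W+\|z\|_1^2+r|z|^2\lesssim W+|X|^2/r .$$
By (3.3) and (3.7),
$$|\langle\eta',X\rangle-\langle\eta,T\omega\rangle|\lesssim\big(|\eta'-\eta|+|L^{-1}\eta|\big)|X|=o(\sqrt r)\,|X| .$$
Since $\langle\eta,T\omega\rangle=\langle\mu,\omega\rangle+\langle T\mu,T\omega\rangle$, both $H$ and $H_1$ are at most $\langle\mu,\omega\rangle+CW+Cr-c|X|^2$. The Cauchy–Schwarz inequality gives
$$\int_E(e^H+e^{H_1})\,e^{c|X|^2}d\nu\le e^{Cr}\nu(E)^{1/2}. \tag{3.8}$$

Let $B=\{|X|^2\le Kr,\ W\le K\log(d/r)\}$. For a large constant $K$, (3.8) implies
$$\int_{B^c}(e^H+e^{H_1})\,d\nu\le e^{-2r}\int e^{H_1}d\nu .$$
On $B$, Lemma 3.1(iii) gives
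$$|X-T\omega|\lesssim r\|\xi z\|_{-2}\lesssim rd^{-1/2}\log(d/r)=o(\sqrt r).$$
Hence $H-H_1=o(r)$ uniformly on $B$. All three claims now follow from Step 1 and (3.8). ∎

The following lemma identifies the renormalisation constant.

**Lemma 3.5.** $\langle\chi z,Az\rangle=\mathcal R_n+o_\Pi(1)$.

*Proof.* On $B$ we have $|z|^2\lesssim1/r$. Using $L_qz=-\zeta$ and $z=-L^{-1}\zeta-L^{-1}(\xi z)$, we get
$$\langle\chi z,Az\rangle=\langle\chi L^{-1}\zeta,\zeta\rangle+O\big(|z|^2+|z|\,\|\zeta\|_{-1}\big)=\langle\chi L^{-1}\zeta,\zeta\rangle+o(1).$$
For fixed $K\ge1$, insert $I=Kr(L+Kr)^{-1}+L(L+Kr)^{-1}$ before the last $\zeta$. This gives
$$r\langle\chi L^{-1}\zeta,\zeta\rangle=\langle T\omega,M_KT\omega\rangle+\langle\omega,M_K'\omega\rangle,$$
where
$$M_K=K\chi L(L+Kr)^{-1},\qquad M_K'=s^{1/2}(L^{-1}\chi L)\,r(L+Kr)^{-1}s^{1/2}.$$

By Lemma 3.1(iv), $L^{-1}\chi L=\chi+L^{-1}[\chi,A]$ is bounded. So $\|M_K'\|\lesssim1/K$ and $\|M_K'\|_{HS}^2\lesssim r/K$. For $\delta\in(0,1)$, the second form deviates from $\operatorname{tr}M_K'$ by more than $\delta r$ with $\nu$-probability at most $2e^{-c\delta^2Kr}$. Lemma 3.4(i) and (iii) now show that, for every sufficiently large $K$,
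$$\Pi_n\Big(\big|\langle\chi z,Az\rangle-r^{-1}\operatorname{tr}M_K'-r^{-1}\operatorname{tr}M_K(\Gamma+\Gamma^2)\big|>3\delta\Big)\to0 \tag{3.9}$$
in probability. It remains to compute the two traces.

*High frequencies.* In $r^{-1}\operatorname{tr}M_K'$, the commutator contributes at most
$$C\|A^{-1/2}\|_{HS}\|(A+r)^{-1}\|_{HS}\lesssim\sqrt{\log d/r}.$$
Replacing $L$ by $A$ then costs $O(1/r)$. Replacing $s$ by $s_0$ costs $O(\log d/r)$, by Lemma 3.2 and the bound $(A^{-1})_{ii}\lesssim\log d/d$. As $s_0\chi=\phi v_0$, we are left with $\operatorname{tr}\big(\phi v_0(A+Kr)^{-1}\big)$.

Let $\mathsf g_\kappa$ be the Green function of $-\Delta+\kappa$ on $\mathbb Z^2$, with $\kappa=Krh^2\to0$. Integrating out one variable in its Fourier representation gives the classical formulae
$$\mathsf g_\kappa(0)=\frac{2}{\pi(4+\kappa)}\,\mathbf K\Big(\frac4{4+\kappa}\Big)=\frac1{4\pi}\log\frac{32}\kappa+o(1),\qquad\mathsf g_\kappa(y)\lesssim\frac1{\sqrt\kappa\,|y|},$$
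where $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. By the maximum principle, $h^{-2}\big((A+Kr)^{-1}\big)_{ii}=\mathsf g_\kappa(0)+O(r^{-1/2})$ uniformly on the support of $\phi$. Hence
$$r^{-1}\operatorname{tr}M_K'=\frac1{4\pi}\log\frac{32d}{Kr}\int_\Omega\phi v_0+o(1). \tag{3.10}$$

*Low frequencies.* Put $\gamma(x,t)=s_0(x)/(s_0(x)+t^2)$. We claim that
$$r^{-1}\operatorname{tr}M_K(\Gamma+\Gamma^2)\to\frac1{4\pi}\int_\Omega\chi\int_0^\infty\frac{Kt}{t+K}\,(\gamma+\gamma^2)\,dt\,dx . \tag{3.11}$$
Let $\mathsf A=A/r$ and $\mathsf L=L/r$. For $\alpha\in C^\infty(\overline\Omega)$ and $\beta\in C([0,\infty])$,
$$\|\beta(\mathsf L)-\beta(\mathsf A)\|\to0,\qquad\|[\alpha,\beta(\mathsf A)]\|\to0 . \tag{3.12}$$
For $\beta=(1+t)^{-1}$ this follows from the resolvent identity and Lemma 3.1(iv). The general case follows from the Stone–Weierstrass theorem. If also $|\beta(t)|\lesssim(1+t)^{-2}$, then
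$$r^{-1}\operatorname{tr}\big(\alpha\,\beta(\mathsf A)\big)\to\frac1{4\pi}\int_\Omega\alpha\int_0^\infty\beta . \tag{3.13}$$
Indeed, in the sine basis the diagonal entries of $\alpha$ with $j,k\asymp\sqrt r$ tend to $\int\alpha$, and the trace becomes a Riemann sum.

Take a constant $0<s_*<\min s_0$, and set $S=1-s_*/s$ and $E=\mathsf L(s_*+\mathsf L^2)^{-1/2}$. Then
$$\Gamma=(I+\mathsf Ls^{-1}\mathsf L)^{-1}=s_*(s_*+\mathsf L^2)^{-1/2}\sum_{l\ge0}(ESE)^l\,(s_*+\mathsf L^2)^{-1/2},$$
and the series converges geometrically, uniformly for large $n$. Truncate it and reorder the factors using (3.12). For any $\varepsilon>0$ and large $n$, this puts $M_K(\Gamma+\Gamma^2)$ within $\varepsilon$ in norm of a finite sum $\sum_l\alpha_l\,\beta_l(\mathsf A)$. Here $\sum_l\alpha_l(x)\beta_l(t)$ is the corresponding truncation of the integrand in (3.11).

Both matrices have $j$-th singular value at most $C_K(1+j/r)^{-2}$, uniformly in the truncation. Their traces therefore differ by at most $C_K\sum_j\min(\varepsilon,r^2/j^2)\lesssim C_Kr\sqrt\varepsilon$. Together with (3.13), this proves (3.11).

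As $K\to\infty$, the inner integral in (3.11) equals $s_0\big(\log K-\frac12\log s_0+\frac12\big)+o(1)$, uniformly in $x$. On adding (3.10), the terms in $\log K$ cancel, leaving
$$\frac1{4\pi}\int_\Omega\phi v_0\Big(\log\frac{32d}r-\frac12\log s_0+\frac12\Big)=\mathcal R_n .$$
The lemma follows from (3.9). ∎

Two lemmas on the linear term of (2.3) remain. Note that $|\psi|^2/d\to\sigma^2$ and $|A\psi|_\infty\lesssim1$. The first lemma uses the convexity of $G(\mathcal F)$ and does not need (2.4).

**Lemma 3.6.** *Let $d\to\infty$ and $n/d\to\infty$. On the event $|\eta|^2\le2d$, we have $E_n|G(q)-u^\dagger|^2\lesssim d/n$, and the posterior law of $Z'=\sqrt{n/d}\,\langle\psi,G(q)-Y\rangle$ converges to $\mathcal N(0,\sigma^2)$ in total variation.*

*Proof.* The inverse of $G$ is $q(u)=(F-Au)/u$, with derivative $k\mapsto-L_qk/u$. Hence $G(\mathcal F)$ is the convex polytope
$$\mathcal P=\{u>0:\ q_{\min}u\le F-Au\le q_{\max}u\}.$$
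The posterior density of $u=G(q)$ on $\mathcal P$ is proportional to $\exp\big(-\frac n2|Y-u|^2+V(u)\big)$, where
$$V=\sum_i\log p(q_i)+\log\det L_q-\sum_i\log u_i . \tag{3.14}$$

For $|t|\le c$ we have $u^\dagger+t\psi\in\mathcal P$. So the field $k(u)=u^\dagger+t\psi-u$ points into $\mathcal P$ along the boundary. It satisfies $\operatorname{div}k=-d$ and $|k|_\infty+|Ak|_\infty\lesssim1$, whence $|\partial_kV|\lesssim d$ almost everywhere. For $C^1$ functions $\Phi\ge0$, the divergence theorem gives
$$E_n\big[\partial_k\Phi+n\Phi\langle Y-u,k\rangle\big]\le Cd\,E_n\Phi .$$
Moreover,
$$n\langle Y-u,k\rangle\ge-t\sqrt{nd}\,Z'+\tfrac n2|u-u^\dagger|^2-\tfrac12|\eta|^2 .$$

The choice $t=0$, $\Phi=1$ proves the first claim. Next take $t=\pm c$ and $\Phi=\varphi(Z')$, with $0\le\varphi\le2$ and $|\varphi'|\le1$. Using the first claim, we get
$$\big|E_n\big[d^{-1}|\psi|^2\varphi'(Z')-Z'\varphi(Z')\big]\big|\lesssim\sqrt{d/n}.$$
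By linearity this extends to $|\varphi|\le1$, and Stein's inequality applies. ∎

**Lemma 3.7.** *The posterior law of $Z=d^{-1/2}\langle\psi,X-\eta'\rangle$ converges to $\mathcal N(0,\sigma^2)$ in total variation, in probability.*

*Proof.* By passing to subsequences, we may assume that $n/d\to\infty$ or $n=O(d)$. The difference $Z'-Z=\sqrt{n/d}\,\langle\psi,w\rangle$ is deterministic and $O(\sqrt{d/n})$. So the first case follows from Lemma 3.6.

Let $n=O(d)$. Suppose that $x$ has uniformly bounded coordinates $x_i(q_i)$ that are centred under $\nu$, and that $a$ is deterministic with $|a|_\infty\lesssim1$. Lemma 3.4(i), with the Hanson–Wright and Hoeffding inequalities, shows that with probability tending to one
$$E_n\|x\|_{-1}^2\lesssim r,\qquad E_n\langle a/v,\xi\rangle^2\lesssim dr . \tag{3.15}$$
Apply Lemma 3.4(ii) and (iii) with $M=A^{-1}$, whose trace is $O(\log d)$. The exceptional sets are harmless, because $|X|^2\lesssim nd$ and $nd\,e^{-cr}\to0$. With (3.7) we obtain
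$$E_n|z|^2=O_p(1/r),\qquad E_n\|X-\eta'\|_{-1}^2=o_p(r). \tag{3.16}$$

Let
$$\tau_i(y)=p_{\theta_i}(y)^{-1}\int_y^{q_{\max}}(t-m_i)\,p_{\theta_i}(t)\,dt$$
be the Stein kernel of $p_{\theta_i}$. It is bounded, has mean $v_i$, and satisfies $\int\xi_i\Phi\,d\nu=\int\tau_i\,\partial_i\Phi\,d\nu$. Take $a=-L_{\bar q}\psi/u_0$, and define a vector field on $\mathcal F$ by $k_i=a_i\tau_i(q_i)/v_i$. By (3.4),
$$E_n\big[\varphi'(Z)\,\partial_kZ+\varphi(Z)\big(\partial_kH-\langle a/v,\xi\rangle\big)\big]=0 . \tag{3.17}$$

Write $\partial_kz=-L_q^{-1}(G(q)k)=\psi+\tilde\psi$. Then
$$-L_q\tilde\psi=\big[u_0(k-a)+\xi\psi\big]+(w+z)k+(m-\bar q)\psi .$$
The bracket is of the type covered by (3.15). With Lemma 3.2 and (3.16), this gives $E_n\|\tilde\psi\|_1^2=O_p(r+d/n)=o_p(d)$. Now
$$\frac{\partial_kZ}{r\sqrt d}=\frac{\langle\psi,\psi+\tilde\psi\rangle}d,\qquad\frac{\partial_kH}{r\sqrt d}=-Z+\frac{\langle\tilde\psi,\eta'-X\rangle}{\sqrt d}+\frac{\langle\theta k/u_m,z\rangle+\langle\rho,\psi+\tilde\psi\rangle}{r\sqrt d}.$$

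We estimate these in $L^1(\Pi_n)$, using the duality of $\|\cdot\|_1$ and $\|\cdot\|_{-1}$. The first expression tends to $\sigma^2$. By (3.16), the middle term of the second is $o_p\big(\sqrt{r(r+d/n)/d}\big)$, which is $o_p(1)$ because $r^2=O(d)$. By (3.15), the last term and $\langle a/v,\xi\rangle/(r\sqrt d)$ are $O_p(r^{-1/2})$. Dividing (3.17) by $r\sqrt d$ and applying Stein's inequality finishes the proof. ∎

### 3.2. Proof of Theorem 2.3

Apply (2.3) at $q$, at $m$ and at $q^\dagger$. With $b_n$ from Lemma 3.2 and $Z$ from Lemma 3.7, we get
$$\langle\phi,q\rangle=\hat\ell_n+\sqrt{d/n}\,Z+\frac dnb_n+Q(q)-Q(m)-Q(q^\dagger).$$
By (2.1), $Q(q^\dagger)=O(1/d)$. Since $G(q)-u_0=w+z$,
$$Q(q)-Q(m)-\langle\chi z,Az\rangle=\langle z,A(\chi w)+\chi Aw\rangle+\langle\chi w^2,\xi\rangle+\langle\chi(2wz+z^2),q\rangle .$$
By Lemmas 3.1 and 3.2, the right side is bounded in modulus by a constant times
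$$|z|\,\|w\|_2+\|w\|_1\|\xi\|_{-1}+|z|^2 .$$
We have $\|w\|_1^2\le|w|\,\|w\|_2\lesssim d/(nr)$. On the set $B$ of Lemma 3.4, this bound is therefore $O\big(\sqrt{d/n}\,\sqrt{\log d/r}\big)$. Hence
$$\langle\phi,q\rangle=\hat\ell_n+\sqrt{d/n}\,Z+\frac dnb_n+\langle\chi z,Az\rangle+o_\Pi\big(\sqrt{d/n}\big). \tag{3.18}$$
The theorem follows from Lemmas 3.2, 3.5 and 3.7. ∎

### 3.3. Proof of Corollary 2.4

The case $n=O(d)$ is immediate. Suppose that $(\log p)''\le-c$, and use the coordinates of Lemma 3.6. Along a line $u+tk$ we have $\dot q=-L_qk/u$ and $\ddot q=-2\dot qk/u$.

The function $-\sum_i\log p(q_i)-\log\det L_q$ is uniformly convex in $q$ and has bounded partial derivatives. By (3.14), the second derivative of the negative log posterior density along the line is therefore at least
$$n|k|^2+c|\dot q|^2-C|\dot q||k|-C|k|^2\gtrsim\|k\|_2^2$$
for large $n$. The Brascamp–Lieb inequality on $\mathcal P$, Lemma 3.1(iv) and Lemma 3.4(ii) give
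$$\operatorname{Var}_{\Pi_n}\langle\chi z,Az\rangle\lesssim E_n\|A(\chi z)+\chi Az\|_{-2}^2\lesssim E_n|z|^2=O_p(1/r).$$
This is both $o_p(1)$ and $o_p(d/n)$. Put $\mathcal R_n'=E_n\langle\chi z,Az\rangle$. Then $\mathcal R'_n=\mathcal R_n+o_p(1)$ by Lemma 3.5, and the claim follows from (3.18). ∎

## 4. Application to the Choice of the Mesh

### 4.1. Discretisation Error

Let $b_{\rm fd}=0$ for discrete data. For continuum data, let
$$b_{\rm fd}=\frac1{12}\int_\Omega\frac{\phi\,(\partial_1^4+\partial_2^4)u_0}{u_0}.$$
Riemann sums of functions in $C_c^\infty(\Omega)$ converge faster than any power of $h$. So (2.1) gives
$$\hat\ell_n-h^{-2}\int_\Omega\phi q_0=b_{\rm fd}+o(1)+n^{-1/2}\langle\psi,\eta\rangle . \tag{4.1}$$
The posterior of $h^2\langle\phi,q\rangle$ thus carries three biases: $b/n$ from the prior, $b_{\rm fd}/d$ from the scheme, and $\mathcal R_n/d$ from renormalisation. The last is present for discrete data too.

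### 4.2. Coverage of Credible Intervals

Fix $\alpha\in(0,1)$. Consider the interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $h^2\langle\phi,q\rangle$. Its *coverage* is the probability that it contains $\int_\Omega\phi q_0$. Let $z_\alpha$ be the $1-\alpha/2$ quantile of $\mathcal N(0,1)$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 hold.*

(i) *If $q_0$ is not constant, there is $\phi=\varphi^2$ with $\varphi\in C_c^\infty(\Omega)$ and $b>0$. For every such $\phi$, the coverage tends to zero along every sequence satisfying (2.4).*

(ii) *For continuum data and $\phi$ as in (i), suppose also that $b_{\rm fd}>0$. Then the coverage tends to zero along every sequence with $d\to\infty$ and $\log d=o(\sqrt n)$.*

(iii) *Let $q_0$ be constant and $\int\phi\ne0$. If (2.4) holds and $\sqrt{n/d}\,\log(d^2/n)\to t\in[0,\infty]$, then the coverage tends to*
$$\mathbb P\Big(\Big|\mathcal N(0,1)+\frac{t\,v_0\int\phi}{8\pi\sigma}\Big|\le z_\alpha\Big),$$
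*which is read as zero for $t=\infty$. In particular, under (2.4) the coverage tends to $1-\alpha$ if and only if $d/(n\log^2n)\to\infty$.*

*Proof.* (i) We have $b=-\int(\phi/u_0)\,\mathcal L^2(\theta_0/u_0)$. Suppose that $\mathcal L^2(\theta_0/u_0)\ge0$ everywhere. Then $\mathcal L(\theta_0/u_0)$ is a compactly supported supersolution, so it vanishes by the strong maximum principle. This forces $\theta_0=0$, contrary to the assumption. Hence $\mathcal L^2(\theta_0/u_0)<0$ on some open set, and any nonzero $\varphi$ supported there gives $b>0$.

For $\phi=\varphi^2$ we have $\mathcal R_n\asymp\log(d^2/n)\to\infty$. By the inequality of arithmetic and geometric means,
$$\frac dnb_n+\mathcal R_n\gg1+\sqrt{d/n}.$$
Theorem 2.3 and (4.1) now show that $\Pi_n\big(h^2\langle\phi,q\rangle\le\int\phi q_0\big)\to0$ in probability.

(ii) By (i) and a subsequence argument, we may assume $n/d\to\infty$. Put $y=G(q)-u_0$ and $a=\varphi/u_0$. Summing over interior edges,
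$$\langle a^2y,Ay\rangle=\|ay\|_1^2-h^{-2}\sum_{i\sim j}(a_i-a_j)^2y_iy_j\ge-C|y|^2 .$$
So $Q(q)\ge-C|y|^2$. By Lemma 3.6, both $|y|^2$ and $\langle\psi,y\rangle$ are $o_\Pi(1)$. From (2.1) and (2.3),
$$\langle\phi,q\rangle-h^{-2}\int\phi q_0\ge b_{\rm fd}-o_\Pi(1),$$
which proves the claim.

(iii) Here
$$\frac dnb_n+b_{\rm fd}+\mathcal R_n=\frac{v_0\int\phi}{8\pi}\log(d^2/n)+O(1).$$
If $t=\infty$, this dominates $1+\sqrt{d/n}$ in modulus, and we conclude as in (i). If $t<\infty$, then $n/d\to0$, so the $O(1)$ terms are $o(\sqrt{d/n})$. The formula follows from Corollary 2.4 and (4.1), since $d^{-1/2}\langle\psi,\eta\rangle$ is centred normal with variance tending to $\sigma^2$. ∎

**Remark 4.2.** The hypotheses of (ii) can be met for any non-constant $q_0$ allowed by (A2). Take $u_0=C+x_1^4$ with $C$ large, and let (1.1) define $f$ and $g$. Then $b_{\rm fd}>0$ for every nonzero $\phi\ge0$.

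**Remark 4.3.** In (i), the total bias measured in standard errors is comparable to
$$\sqrt{d/n}+\sqrt{n/d}\,\log(d^2/n).$$
Its smallest order under (2.4) is $\sqrt{\log n}$, attained at $d\asymp n\log n$. The prior bias is negligible only when $d\ll n$, and the renormalisation bias only when $d\gg n\log^2n$.

## References

[1] R. Allez and K. Chouk. The continuous Anderson Hamiltonian in dimension two. arXiv:1511.02718.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[3] I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2015.

[4] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

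[5] K. Chouk, J. Gairing and N. Perkowski. An invariance principle for the two-dimensional parabolic Anderson model with small potential. *Stoch. PDE Anal. Comput.* 5, 2017.

[6] F. Gamboa and E. Gassiat. Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* 25, 1997.

[7] N. Grunewald, F. Otto, C. Villani and M. G. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.

[8] Alexander Katsevich. Discrete to continuum limits in Bayesian inverse problems. arXiv:2607.27408.

[9] Anya Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[10] Anya Katsevich and V. Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

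[11] B. T. Knapik, A. W. van der Vaart and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2011.

[12] M. Lassas and S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20, 2004.

[13] S. Lee, N. Deb and S. Mukherjee. CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

[14] Y. Lu. On the Bernstein–von Mises theorem for high dimensional nonlinear Bayesian inverse problems. arXiv:1706.00289.

[15] F. Monard, R. Nickl and G. P. Paternain. Statistical guarantees for Bayesian uncertainty quantification in non-linear inverse problems with Gaussian process priors. arXiv:2007.15892.

[16] R. Nickl. Bernstein–von Mises theorems for statistical inverse problems I: Schrödinger equation. arXiv:1707.01764.

[17] P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

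[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
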